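# TFisher Tests: A One-Dimensional Proof of the Optimality of Soft-Thresholding

Claude

*Autonomous unpublished manuscript*

**Abstract**

The TFisher statistics combine $p$-values through a truncation parameter and a weighting parameter. The main theorem of Zhang, Tong, Landers and Wu concerns Gaussian mixtures with signal strength above 0.85. It states that a certain equation has a root and that, under a side condition, soft-thresholding at this root locally maximizes their Bahadur Efficiency (BE). This paper gives a simpler proof, which takes no partial derivative of BE. The Cauchy–Schwarz inequality removes the weighting parameter, and one identity reduces the remaining problem to the sign of a single function. The root is shown to be unique, and the side condition is not needed. A further paragraph shows that the maximum is global, as had been observed numerically.

KEYWORDS: $p$-value combination, soft-thresholding, signal detection, Bahadur efficiency.

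## 1. Introduction

Evidence about a group of hypotheses often comes as a list of $p$-values, from which one test of the whole group has to be built. Fisher (1932) added their logarithms. When only some of the $p$-values carry signals, the large ones contribute mostly noise, and the truncated product method of Zaykin et al. (2002) discards those above a cutoff. Zhang et al. (2018, 2020) placed both methods in the TFisher family, which has a cutoff $\tau_1$ and a weight $\tau_2$. The choice $\tau_1=\tau_2$ is called soft-thresholding.

Which member of the family is best? If the number of $p$-values is fixed and the underlying samples grow, both hard- and soft-thresholding attain the optimal Bahadur slope (Fang et al., 2022). The methods separate when the number of $p$-values grows. In that regime, Theorem 1 of Zhang et al. (2018) identifies a soft threshold that locally maximizes their efficiency measure. Its proof computes the gradient and the Hessian of a quotient in two variables and extracts a side condition from the determinant. We know of no other proof. Our comments on the original argument refer to the 2018 version; we have not compared it with the journal supplement.

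In this paper we maximize over $\tau_2$ exactly. The derivative of the resulting profile factors, and one factor is the function whose root defines the soft threshold. Local optimality therefore follows whenever that function crosses zero from above. We show that it has only one zero, so no side condition remains.

The root equation, and the plan of solving it by comparing signs at the endpoints, are due to Zhang et al. Our other tools are classical. Maximizing the efficiency amounts to fitting the likelihood ratio by least squares with a broken line in $\log p$. Continuity and uniqueness of related free-knot fits were studied by Chui et al. (1977) and Barrow et al. (1978). Our uniqueness step is a second-derivative variant of the l'Hospital rules for oscillation of Pinelis (2001), and is proved directly. The only specialized result we quote is the pair of Mills' ratio inequalities in (3).

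Section 2 defines the tests and the model. Section 3 states the results, and Section 4 discusses them. All proofs are in Section 5.

## 2. TFisher Tests and Hypotheses

### 2.1 TFisher

For input $p$-values $P_1,\dots,P_n$ and $(\tau_1,\tau_2)\in(0,1]\times(0,\infty)$, the TFisher statistic is
$$
W=2\sum_{i=1}^nY_i,\qquad Y_i=\log(\tau_2/P_i)\,I(P_i\le\tau_1).
$$

### 2.2 Hypotheses

Let $\phi$, $\Phi$ and $\bar\Phi$ be the standard normal density, distribution function and survival function. We take $P_i=\bar\Phi(X_i)$ for independent $X_i$, and test
$$
H_0:X_i\sim N(0,1)\quad\text{vs.}\quad H_1:X_i\sim\epsilon N(\mu,1)+(1-\epsilon)N(0,1),\tag{1}
$$
where $0<\epsilon\le1$ and $\mu>0$. Throughout, $t\in(0,1)$ and $x\in\mathbb R$ are linked by $t=\bar\Phi(x)$. The function $\delta(t)=P_{H_1}(P_i\le t)-t$ satisfies
$$
\delta(t)=\epsilon\{\Phi(x)-\Phi(x-\mu)\},\qquad \delta'(t)=\epsilon\{\ell(t)-1\},\qquad \ell(t)=e^{\mu x-\mu^2/2}.\tag{2}
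$$
Thus $\delta$ is positive, analytic and strictly concave on $(0,1)$, and it vanishes at both ends.

The normal hazard rate $\lambda(x)=\phi(x)/\bar\Phi(x)$ obeys $\lambda'=\lambda(\lambda-x)$. Sampford (1953) proved that
$$
0<\lambda'(x)<1\quad\text{and}\quad\lambda''(x)>0\qquad\text{for all real }x.\tag{3}
$$

## 3. Asymptotic Optimality for Signal Detection

Let $E_j$ and $V_j$ be the mean and variance of $Y_i$ under $H_j$, and let $\Delta=E_1-E_0$.

### 3.1 Properties Based on Bahadur Efficiency

The BE of Zhang et al. is the function $c(\tau_1,\tau_2)=\Delta^2/V_0$. Their soft threshold $\tau^*$ is a solution in $(0,1)$ of
$$
\int_0^t\log u\,d\delta(u)=\delta(t)\left(\log t-\frac{2-t}{1-t}\right).\tag{4}
$$
Define
$$
m(t)=\frac{\delta(t)}{1-t},\qquad B(t)=\int_0^t\frac{\delta(u)}u\,du-\delta(t),\qquad F=m-B.
$$
Since $\int_0^t\log(t/u)\,d\delta(u)=\int_0^t\delta(u)\,du/u$, equation (4) says exactly that $F(t)=0$. The first lemma replaces both the gradient and the Hessian.

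**Lemma 1.** *Let $M(t)=\{B^2+(1-t)m^2\}/t$. For $0<t<1$, $\tau_2>0$ and $k=1+\log(\tau_2/t)$,*
$$
c(t,\tau_2)\le M(t),\quad\text{with equality if and only if } m=kB.\tag{5}
$$
*Moreover,*
$$
t^2M'=F\,(2q-F),\qquad\text{where } q=t(1-t)m'>0.\tag{6}
$$

At a zero of $F$, equality in (5) means $k=1$, which is soft-thresholding. Near that zero, $M'$ has the sign of $F$. So it remains to find the sign of $F$. At the right endpoint this sign is decided by
$$
g(\mu)=E\{-\log\bar\Phi(Z+\mu)\},\qquad Z\sim N(0,1).
$$

**Lemma 2.** *If $\mu\ge0.85$, then $g(\mu)>2$.*

Zhang et al. obtained this fact numerically: their cutoff $0.84865$ is the solution of $g(\mu)=2$. We include a verification that needs only three values from a normal table.

**Theorem 1.** *Under (1), let $0<\epsilon\le1$ and $\mu\ge0.85$. Then (4) has exactly one solution $\tau^*\in(0,1)$, and $\tau_1=\tau_2=\tau^*$ is a strict local maximizer of $c$.*

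This contains Theorem 1 of Zhang et al. (2018). That theorem asserts existence for $\mu>0.85$, and local maximality when $\delta(\tau^*)/\delta'(\tau^*)>2-\tau^*$, with $\tau^*>\bar\Phi(\mu/2)$ listed as a special case. In that case $\delta'(\tau^*)<0<\delta(\tau^*)$ by (2). The condition must therefore be read as $\delta(\tau^*)>(2-\tau^*)\delta'(\tau^*)$, and it then holds trivially. Our conclusion holds under either reading, since it has no side condition.

**Remark 1.** The bound on $\mu$ is needed for maximality as well as for existence. Let $g(\mu_0)=2$. At $\mu=\mu_0$, formula (7) below gives some $t_0>1/2$ with $F(t_0)<0$. For $\mu$ slightly below $\mu_0$ we then have $F(t_0)<0<F(1-)$, so $F$ crosses zero from below at a root larger than $\bar\Phi(\mu/2)$. By Lemma 1, that root gives a saddle point of $c$. The second-order part of the original proof does not use the bound on $\mu$, so it leaves a gap in this case. Uniqueness closes the gap.

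The same identity (6) yields a stronger conclusion, for which Zhang et al. reported numerical evidence.

**Theorem 2.** *Under the assumptions of Theorem 1, $(\tau^*,\tau^*)$ is the unique maximizer of $c$ on $(0,1]\times(0,\infty)$.*

### 3.2 Properties Based on Asymptotic Power Efficiency

Zhang et al. also give two stationarity results, for the criteria
$$
b=\Delta/\sqrt{V_1},\qquad a=z_\alpha\big(\sqrt{V_0/V_1}-c_nb\big),
$$
where $z_\alpha=\bar\Phi^{-1}(\alpha)>0$ and $c_n=\sqrt n/z_\alpha$. Large $b$ and small $a$ are preferred. These results are separate from the main theorem, but they too can be treated in one variable. Put $\tilde g_j=\int_0^1(\log u)^j\{\ell(u)-1\}\,du$. Their bounds $h_b(\mu)$ and $h_a(\mu)$ are the respective zeros of the affine functions
$$
K_b(\epsilon)=1+\tilde g_1-\epsilon(\tilde g_1^2-\tilde g_1-\tilde g_2),\qquad
K_a(\epsilon)=(1-c_n)K_b(\epsilon)+(1-\epsilon)(2\tilde g_1+\tilde g_2).
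$$

**Proposition 1.** *Let $\mu\ge0.85$.*

*(i) If $\epsilon<h_b(\mu)$, then $b(t,t)$ attains its maximum at some $t\in(0,1)$, and $(t,t)$ is a stationary point of $b$.*

*(ii) If $c_n\ge1$, $\epsilon<h_a(\mu)$ and $\inf_ta(t,t)<0$, then $a(t,t)$ attains its minimum at some $t\in(0,1)$, and $(t,t)$ is a stationary point of $a$.*

Part (i) contains their Theorem 2. Part (ii) gives an interior stationary point for their Theorem 3 only under two added assumptions, $c_n\ge1$ and $\inf_ta(t,t)<0$. For fixed $(\epsilon,\mu,\alpha)$, both hold for all large $n$.

## 4. Discussion

Lemma 1 explains why soft-thresholding appears. The best jump at the cutoff is $\log(\tau_2/\tau_1)=F/B$, and $F$ is also a factor of the derivative of the profile $M$. Where the best jump passes from positive to negative, the profile has a peak and the best score is continuous. This reduction uses only the smoothness and strict concavity of $\delta$. The Gaussian model enters when the sign of $F$ is determined.

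The function $c$ comes from a normal approximation to the null tail, so it is an approximate Bahadur slope. Our theorems, like the original one, concern this function. They make no claim about the exact large-deviation slope.

## 5. Supplementary Materials: Proofs for Lemmas and Theorems

The functions $\delta,m,B,F,q$ are proportional to $\epsilon$, while $c$ and $M$ are proportional to $\epsilon^2$. We therefore take $\epsilon=1$, except in Section 5.5.

### 5.1 Proof of Lemma 1

Let $\tau_1=t$. Under $H_0$, given $P_i\le t$, the variable $Y_i$ is $k-1$ plus a standard exponential. Hence $V_0=t\{1+(1-t)k^2\}$. Also
$$
\Delta=\int_0^t\log(\tau_2/u)\,d\delta(u)=B+(1-t)km.
$$
So (5) is the Cauchy–Schwarz inequality for the vectors $(B,\sqrt{1-t}\,m)$ and $(1,\sqrt{1-t}\,k)$.

The slope of the chord of $\delta$ over $[t,1]$ is $-m$, so strict concavity gives $(1-t)m'=\delta'+m>0$. Finally, $tB'=\delta-t\delta'=m-q$, and therefore
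$$
t^2M'=2B(m-q)+2mq-B^2-m^2=2qF-F^2.\qquad\square
$$

### 5.2 Proof of Lemma 2

Since $g$ is increasing, it suffices to take $\mu=0.85$. We use Gibbs' inequality with its remainder, comparing $X\sim N(0.85,1)$ with a density of skew-normal type (Azzalini, 1985). Let
$$
\rho(y)=\frac{\bar\Phi(y)\,\phi\big((y-3\sqrt5)/2\big)}{2\bar\Phi(3)\,\phi(y-0.85)}.
$$
For independent standard normals $Z,Z'$, we have $E\rho(X)=P(Z>3\sqrt5+2Z')/\bar\Phi(3)=1$. Taking the mean of $\log\rho(X)$ thus gives
$$
g(0.85)=\Big[-\log\{2\bar\Phi(3)\}+\frac12-\frac{1+(3\sqrt5-0.85)^2}8\Big]+E\{\rho(X)-1-\log\rho(X)\}.
$$
We use the values $\bar\Phi(3)<0.0013499$, $\Phi(2)>0.977$ and $\bar\Phi(2.85)>0.00218$. The bracket exceeds $5.91457+0.5-4.41482=1.99975$.

The last integrand is nonnegative. On $(-\infty,-2]$ the function $\log\rho$ is decreasing, and $\log\rho(-2)>0.47$. The expectation is therefore at least $(e^{0.47}-1.47)\,\bar\Phi(2.85)>0.00028$. Hence $g(0.85)>2$. $\square$

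### 5.3 Proof of Theorem 1

*Existence.* Since $\int_0^1\ell^2=e^{\mu^2}<\infty$, the Cauchy–Schwarz inequality gives $\delta(t)=o(\sqrt t)$ as $t\to0$. Hence $F(0+)=M(0+)=0$. As $M>0$, there are points arbitrarily near $0$ at which $M'>0$. By (6), $F>0$ at those points.

As $t\to1$, the ratio $1-m=\Phi(x-\mu)/\Phi(x)$ tends to $0$, while $(1-m)/(1-t)=\Phi(x-\mu)/\Phi(x)^2\to\infty$. Also $B(t)=g(\mu)-1+O(1-t)$, because $B'$ is bounded near $1$. Thus, for every $\mu>0$,
$$
F(t)<F(1-)=2-g(\mu)\qquad\text{for all $t$ near }1.\tag{7}
$$
By Lemma 2, $F(1-)<0$. So $F$ has a zero $\tau^*$.

*Uniqueness.* Put $w=(1-t)\sqrt{t/(2-t)}$, $R=\delta/w$ and $Q=\delta''/w''$. Using $F'=(2-t)m'-m/t$, we find
$$
R'=\frac{F'}{\sqrt{t(2-t)}},\qquad w''=-\frac{1+t}{t^{3/2}(2-t)^{5/2}}<0.
$$
Suppose that $F$ has two zeros. Then $F$ rises from $F(0+)=0$ and falls to the smaller zero. It rises somewhere between the two zeros, being analytic and nonconstant. By (7), it then falls from the larger zero and rises again. So $R'$ has signs $+,-,+,-,+$ at some points $s_0<\dots<s_4$.

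Let $t_i$ maximize $R$ on $[s_{i-1},s_i]$ for $i=1,3$, and minimize it for $i=2,4$. These extrema are interior, and $R(t_1)>R(t_2)<R(t_3)>R(t_4)$. Wherever $R'=0$ we have $Q=R+R''w/w''$. Hence $Q\ge R$ at the maxima and $Q\le R$ at the minima, so that
$$
Q(t_1)>Q(t_2)<Q(t_3)>Q(t_4).\tag{8}
$$

We contradict (8) by showing that $\{Q'<0\}$ is an interval. From $\delta''=-\mu\ell/\phi(x)$ we get $Q>0$ and
$$
\phi(x)\frac{Q'(t)}{Q(t)}=\Big\{\frac32\lambda(x)-x\Big\}-\phi(x)v(t)-\mu,\qquad v(t)=\frac5{2(2-t)}+\frac1{1+t}.\tag{9}
$$
The term in braces is convex by (3), and its values at $x=-\frac12,0,\frac12$ are $1.26\ldots$, $1.19\ldots$, $1.21\ldots$. So it decreases for $x\le-\frac12$ and increases for $x\ge\frac12$. The same is true of $-\phi v$, because its $x$-derivative is $\phi\,\{xv+\phi v'(t)\}$, where $v>2$ and $\phi|v'|<\frac25\cdot\frac52=1$. For $|x|\le\frac12$ we have $\phi>0.35$, so (9) is less than $1.27-0.7-\mu<0$. Thus (9) is negative exactly on an interval, and $\tau^*$ is the only zero of $F$.

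*Maximality.* It follows that $F>0$ on $(0,\tau^*)$ and $F<0$ on $(\tau^*,1)$. Near $\tau^*$ we have $2q-F>0$, so (6) gives $M$ a strict local maximum at $\tau^*$. By (5), for $t$ near $\tau^*$ and every $\tau_2>0$,
$$
c(t,\tau_2)\le M(t)\le M(\tau^*)=c(\tau^*,\tau^*),\tag{10}
$$
with equality throughout only if $t=\tau_2=\tau^*$. $\square$

### 5.4 Proof of Theorem 2

By (6), $M'<0$ on $(\tau^*,1)$. To obtain $M'>0$ on $(0,\tau^*)$, it suffices to show that $G=q-F=B-tB'$ is positive there.

Let $\theta=t\,d/dt=-\lambda^{-1}d/dx$. The identities $\theta B=(1-\theta)\delta$ and $(\theta-1)(tf)=t\theta f$ give
$$
\theta^2G=(1-\theta)^2(t\delta')=t\,\theta^2\ell=t\mu\ell\lambda^{-2}\{\mu-(\lambda-x)\}.
$$
By (3), $\lambda-x$ is strictly decreasing, and its limits are $\infty$ and $0$. So, as a function of $\log t$, $G$ is first strictly convex and then concave.

We have $G(0+)=0$, since $0\le t\delta'\le\delta$ for small $t$. Hence $G>0$ on the convex part, including its right endpoint. Also $G(\tau^*)=q(\tau^*)>0$, so concavity gives $G>0$ on any remaining part of $(0,\tau^*]$.

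Thus (10) and its equality case hold for all $t\in(0,1)$. On the boundary, $c(1,\tau_2)=B(1)^2=M(1-)<M(\tau^*)$. $\square$

### 5.5 Proof of Proposition 1

When $\tau_1=\tau_2$, the score $\log(\tau_2/u)$ vanishes at the cutoff. So the $\tau_1$-derivatives of $E_j$ and $V_j$ vanish there, as Zhang et al. found by calculation. Every interior extremum of $a$ or $b$ along the diagonal is therefore a stationary point.

By Lemma 2, $K_b(0)=2-g<0$, while $K_b(1)=\operatorname{Var}\{\log\bar\Phi(Z+\mu)\}>0$. By Jensen's inequality, $2\tilde g_1+\tilde g_2\ge g^2-2g>0$, so $K_a(0)>0\ge K_a(1)$ when $c_n\ge1$. The hypotheses thus give $\epsilon<1$, with $K_b(\epsilon)<0$ in (i) and $K_a(\epsilon)>0$ in (ii).

Along the diagonal, $t\Delta'=\delta$, $V_0=t(2-t)$ and $tV_1'=2E_1(1-t-\delta)$. At $t=1$ we have $E_1=1-\epsilon\tilde g_1$ and $V_1=2+\epsilon\tilde g_2-E_1^2$. Since $\delta/(1-t)\to\epsilon$, substitution gives
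$$
\frac{V_1^{3/2}}{1-t}\,\frac{d}{dt}b(t,t)\to\epsilon K_b(\epsilon),\qquad
\frac{V_1^{3/2}}{1-t}\,\frac{d}{dt}a(t,t)\to z_\alpha\epsilon K_a(\epsilon)\qquad(t\to1).
$$
So near $1$, $b$ is strictly decreasing in case (i), and $a$ is strictly increasing in case (ii).

The density of $P_i$ under $H_1$ is at least $1-\epsilon$, so $V_1\ge(1-\epsilon)V_0$. Therefore $0<b(t,t)\le\{M(t)/(1-\epsilon)\}^{1/2}\to0$ as $t\to0$, and $\liminf_{t\to0}a(t,t)\ge0$. The maximum in (i) and the negative minimum in (ii) are thus attained in $(0,1)$. $\square$
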